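# Censored Exploration in Dark Pools with Resting Liquidity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Dark Pool Problem when liquidity *rests*: shares that the trader does not execute may remain in a venue's hidden order book, so every order changes what can be executed later. We show that the one-step criteria used in earlier work can then force a trader to give up half of the achievable volume. Our main result determines the minimax *policy* regret against the best fixed split of the volume. With $K$ venues, volumes up to $V$, $T$ time steps and liquidity of half-life $H$, it is $\tilde\Theta(V\sqrt{HT}+\sqrt{KVT})$. The book dynamics need only be monotone and concave, and may be unknown and adversarially time-varying. Existing methods for bandit problems with memory give regret of order $T^{2/3}$ here. We prove that this larger exponent becomes unavoidable if the benchmark's split may depend on the volume.

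## 1 Introduction

We study multi-venue exploration from censored data in venues that have a memory. In the *Dark Pool Problem* of Ganchev, Kearns, Nevmyvaka and Vaughan (2009), a trader repeatedly divides a client's volume among $K$ exchanges. A venue that holds $s$ shares and receives an order for $v$ executes $\min\{s,v\}$ and reports nothing else. The trader wants to execute as many shares as possible.

Ganchev et al. describe a dark pool as a queue of waiting orders, but their model draws $s$ afresh at each step. In a queue, a share executed now is missing later, and a share passed over now may still be there later. A fill is therefore valuable only if the trader would not have obtained the share anyway. The feedback does not say which fills these are. On finding a pool empty, the trader cannot tell whether its own orders drained it or the counterparties left.

In this work the distribution of each venue's liquidity may depend on what the trader left there one step earlier. We compare the trader with what the best fixed split of the volume *would have executed*, including that split's own effect on the books. This criterion is known as *policy regret*. With bandit feedback it is generally of order $T^{2/3}$, because memory can make it costly to change actions.

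Our main contribution is an algorithm with policy regret $\tilde O(V\sqrt{HT}+\sqrt{KVT})$, together with a matching lower bound. The algorithm alternates allocation with reestimation, and its analysis rests on two ideas. First, orders sent to one venue at different times are substitutes. This lets us bound the gain from a *permanent* change of split by the gains from brief, isolated changes, which can be measured. Second, all venues can be probed at their own scales, under the hard volume constraint, at a cost covered by the curvature of their losses.

### 1.1 Related Work

The closest work is that of Ganchev et al. (2009), who learn a near-optimal one-step allocation under i.i.d. liquidity, and of Agarwal et al. (2010), who allow adversarial liquidity. The latter obtain regret $O(V\sqrt{T\ln K})$ with divisible shares and $\tilde O((KVT)^{2/3})$ with whole shares. They motivate their model by the trader's effect on later liquidity, but evaluate the benchmark on the liquidity that the learner actually met. Section 3 shows what this misses. Laruelle et al. (2011) learn a fixed split by stochastic approximation from exogenous liquidity. Recent work on censored allocation (Bachoc et al., 2025, Montanari et al., 2026) also concerns memoryless environments.

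Policy regret was studied by Arora et al. (2012), whose batching method gives $\tilde O(T^{2/3})$ for our problem. That exponent is optimal for general memory (Dekel et al., 2014a), and policy regret can conflict with ordinary regret (Arora et al., 2018). Square-root bounds are known when past actions contribute additively (Dekel et al., 2014b, Cesa-Bianchi et al., 2018), and for smooth, strongly convex costs with affine memory (Cassel and Koren, 2020, Suggala et al., 2024, Sun and Lu, 2024). Censored fills have none of these properties.

We borrow several tools. Randomly timed updates appear in Dekel et al. (2014b), Cesa-Bianchi et al. (2018) and Cassel and Koren (2020). Estimating a convex loss between a candidate point and the learner's mean is the idea behind the one-dimensional kernel of Bubeck et al. (2021). Our update is entropic mirror descent on a polytope (Audibert et al., 2014), weighted by scale in the spirit of Bubeck et al. (2017). Lemma 1 is an induction of a kind familiar from the theory of stochastic convexity (Shaked and Shanthikumar, 1990).

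## 2 Preliminaries

There are $K\ge2$ venues. At each time $t=1,\dots,T$ the learner is given a volume $V^t\in\{0,\dots,V\}$ and chooses integers $v_i^t\ge0$ summing to $V^t$. Venue $i$ holds a hidden *book* of $s_i^t\in\{0,\dots,S\}$ shares. The learner executes and observes $r_i^t=\min\{s_i^t,v_i^t\}$. The *leftover* is $\ell_i^t=s_i^t-r_i^t$, with $\ell_i^0=0$.

The book $s_i^t$ is drawn from an unknown distribution $P_i^t(\cdot\mid\ell_i^{t-1})$. The draws use fresh randomness at each step and may be correlated across venues. The volumes and distributions form the *environment*. They are fixed in advance and are arbitrary, subject to two conditions. Write $P_i^t\phi(\ell)=\sum_sP_i^t(s\mid\ell)\phi(s)$.

**(A1) Monotonicity and concavity.** If $\phi$ is nondecreasing, so is $P_i^t\phi$. If $\phi$ is also concave, so is $P_i^t\phi$.

**(A2) Half-life $H$.** One more leftover share raises the mean of $s_i^t$ by at most $\lambda_i^t\in[0,1]$. For each $i$, the product of any $H$ consecutive $\lambda_i^t$ is at most $1/2$.

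The model of Ganchev et al. is the case $P_i^t(\cdot\mid\ell)=P_i$, with $H=1$. For a book with memory, let each leftover share stay independently with probability $\lambda_i^t$, let $a_i^t$ new shares arrive, and cap the total at any level up to $S$. This satisfies (A1), because the increment in $\ell$ of $\mathrm E\,\phi(a+\mathrm{Bin}(\ell,\lambda))$ is $\lambda$ times an expected increment of $\phi$, and capping preserves monotonicity and concavity.

A *split* is a probability vector $u$ over the venues. To play $u$ at time $t$ is to submit a fresh random *rounding* of $V^tu$. We round a nonnegative vector $a$ by systematic sampling: draw $\rho$ uniformly from $[0,1)$ and give coordinate $i$ the value $\lfloor\rho+\sum_{j\le i}a_j\rfloor-\lfloor\rho+\sum_{j<i}a_j\rfloor$. Each coordinate, and the total, is replaced by its floor or ceiling and keeps its mean.

Let $\mathrm{Val}(u)$ be the expected number of shares executed by playing $u$ at every step, and let $\mathrm{Opt}=\max_u\mathrm{Val}(u)$. When the volume is constant, this benchmark covers every fixed allocation. Let $\mathrm{Alg}$ be the expected number executed by the learner. The *policy regret* is $\mathrm{Opt}-\mathrm{Alg}$. The learner knows $K,V,H,S,T$, and the notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(KST)$.

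## 3 One-Step Optimality Can Lose Half

In this section we show that evaluating the benchmark on the learner's own books is inadequate. Define the *one-step regret*
$$R^\circ=\max_u\ \mathrm E\sum_{t,i}\big(\min\{s_i^t,V^tu_i\}-r_i^t\big).$$
For constant volume, this is at most the expected regret in the sense of Agarwal et al. (2010).

**Theorem 1** *Every learner satisfies $\mathrm{Opt}\le2\,\mathrm{Alg}+R^\circ$. For every $V\ge2$ and every multiple $T$ of $V$, there is an environment with $K=2$, $H=S=V$ and constant volume $V$ in which $\mathrm{Opt}\ge2(1-1/V)T$ and every learner satisfies $\mathrm{Alg}\le T+VR^\circ$.*

**Proof:** Fix a split $u$ and a venue. Couple the learner's book $s^t$ with the book $\bar s^t$ under $u$ by drawing both at the same quantile. Let $o^t$ be the order sent by $u$, and put
$$\delta^t=(\bar s^t-s^t)^+,\qquad e^t=\big(\min\{\bar s^t,o^t\}-\min\{s^t,o^t\}\big)^+\le\delta^t.$$
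The leftover under $u$ exceeds the learner's by at most $\delta^t-e^t+r^t$. Monotonicity and (A2) give $\mathrm E\,\delta^{t+1}\le\mathrm E[\delta^t-e^t+r^t]$. Since $\delta^1=0$, we get $\sum_t\mathrm E\,e^t\le\sum_t\mathrm E\,r^t$. The fill under $u$ is at most $\min\{s^t,o^t\}+e^t$, and $\mathrm E\min\{s^t,o^t\}=\mathrm E\min\{s^t,V^tu_i\}$. Summing over times and venues proves the first claim.

For the second, use epochs of $V$ steps. Venue 1 is reset to $V$ shares at the start of each epoch and keeps its leftover within the epoch. Venue 2 holds $V$ shares with probability $1-1/V$ on the first step of an epoch, and is empty otherwise. The allocation $(1,V-1)$ executes $V+(V-1)^2/V\ge2V-2$ shares per epoch in expectation.

Suppose the learner sends an expected total of $X$ shares to venue 2 on first steps. Then $\mathrm{Alg}\le T+X$. On the learner's books, the split $(1,0)$ beats the learner by $X/V$ on first steps and is no worse on the others. Hence $X\le VR^\circ$. ∎

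## 4 Censored Exploration with Resting Liquidity

We now present the main result, beginning with an overview. Time is cut into *blocks*, each long enough for a book to forget its starting state. The algorithm maintains a distribution $p$ over a grid of splits and usually plays its mean. In a few randomly placed, well separated blocks it perturbs the mean. It then counts the shares left unfilled in that block *and the next*, which charges the perturbation for the liquidity it depleted.

Let $N=2^J$ be the least power of two with $N\ge KT$, and set
$$\Lambda=\lceil\log_2(SN^2)\rceil,\quad L=H\Lambda,\quad n=\lceil T/L\rceil,\quad B=LV,\quad\kappa=1+\frac KB,\quad\eta=\frac1{2000\sqrt{\Lambda\kappa n}}.$$
There are $n$ blocks of $L$ steps, each carrying at most $B$ shares. Let $\gamma$ be the least multiple of $1/N$ that is at least $\max\{2/N,\,2000\eta\Lambda/B\}$. The grid $\mathcal Y$ consists of the splits whose coordinates are multiples of $1/N$ and are at least $\gamma$. We assume $T\ge L$ and $K\gamma<1$; we will see that otherwise every learner meets our bound.

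---

**Algorithm 1**: Main algorithm.

Initialize $p$ as in Section 4.5. Toss fair coins $\xi_{-1},\dots,\xi_n$, and call block $b\ge1$ *active* if $(\xi_{b-2},\xi_{b-1},\xi_b)=(0,0,1)$.

**for** $b\leftarrow1,\dots,n$ **do**

1. *Reestimation.* If block $b-3$ was active, form the estimate (4) from blocks $b-3$ and $b-2$, and update $p$ by (6).
2. *Choice of split.* Let $m^b$ be the mean of $p$ and set $x^b\leftarrow m^b$. If $b$ is active, a fair coin makes it a *test* or a *control*. In a test, draw $Z$ as in Lemma 4 and set $x^b\leftarrow m^b+Z$.
3. *Allocation.* Play $x^b$ at every step of block $b$.

---

The analysis has four steps.

**Step 1:** We show that fills have diminishing returns over time. It follows that policy regret is at most the ordinary regret for a sequence of memoryless losses, which are convex up to a negligible error.

**Step 2:** We construct the perturbation $Z$. It preserves the total volume and visits each relevant scale of each venue often enough.

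**Step 3:** The *Exploitation Lemma* shows that the resulting surrogate losses are optimistic and pay for the perturbation. The *Exploration Lemma* bounds the variance of their estimates.

**Step 4:** We give an update suited to this variance bound and combine the pieces.

### 4.1 Diminishing Returns and Forgetting

Since the volumes are exogenous, we may minimize the number of *unfilled* shares.

**Lemma 1** *Fix a venue and $k$ consecutive steps, entered with no leftover. Let $U(x)$ be the expected number of unfilled shares when the orders are independent roundings of $x_1,\dots,x_k\ge0$. Each right partial derivative of $U$ lies in $[0,1]$ and is nondecreasing in every coordinate.*

**Proof:** Let $W(\ell;v)$ be the expected fills over the remaining steps, from leftover $\ell$ and with integer orders $v$. Write $\Delta$ for forward differences, with $\Delta_j$ acting on $v_j$. Call $W$ *regular* if all its first differences lie in $[0,1]$ and, for all $j,j'$,
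$$\Delta_\ell\Delta_\ell W\le0,\qquad\Delta_\ell\Delta_jW\ge0,\qquad\Delta_j\Delta_{j'}W\le0.$$
With no steps remaining, $W=0$ is regular. Suppose $W$ is regular, and prepend a trade with book $s$ and order $v_0$. The total fills are
$$W'(s;v_0,v)=s-C(s-v_0;v),\qquad\text{where }C(z;v)=z^+-W(z^+;v).$$
The difference $\Delta_zC$ equals $0$ for $z<0$ and $1-\Delta_\ell W$ for $z\ge0$. So it lies in $[0,1]$, is nondecreasing in $z$, and is nonincreasing in $v$. The identities
$$\Delta_sW'=1-\Delta_zC(s-v_0;v),\quad\Delta_0W'=\Delta_zC(s-v_0-1;v),\quad\Delta_jW'=\Delta_jW((s-v_0)^+;v)$$
now show that $W'$ is regular.

Next average over $s$ using $P_i^t$. Conditions involving only the orders are preserved by averaging. By (A1), $P_i^tW'$ is nondecreasing and concave in $\ell$, and $P_i^t\Delta_jW'$ is nondecreasing in $\ell$. Applying (A1) to the nondecreasing function $s-W'$ gives $\Delta_\ell P_i^tW'\le\lambda_i^t\le1$. This completes the induction.

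Finally, the $j$th right derivative of $U$ at $x$ is $\mathrm E[1-\Delta_jW(0;v)]$, where $v_j=\lfloor x_j\rfloor$ and the other orders are $\lfloor x_{j'}+\rho_{j'}\rfloor$ with independent uniform $\rho_{j'}$. This lies in $[0,1]$ and is nondecreasing in $x$. ∎

**Lemma 2** *Two copies of a venue that receive the same orders can be coupled so that, whatever their initial leftovers, they coincide from the end of one full block onward with probability at least $1-1/N^2$.*

**Proof:** Draw both books at the same quantile. By monotonicity they stay ordered. Trading does not widen their gap, and each draw multiplies the expected gap by at most $\lambda_i^t$. After $L$ steps the gap is a nonnegative integer of mean at most $S2^{-\Lambda}\le1/N^2$. Once zero, it stays zero. ∎

### 4.2 Removing the Memory

Add dummy steps, with zero volume and empty books, before time $1$ and after time $T$. Suppose venue $i$ enters block $b-1$ with no leftover and receives the fractions $x'$ and $x$ of the volume in blocks $b-1$ and $b$. Let $G_i^b(x',x)$ be the expected number of unfilled shares in block $b$, divided by $B$. For splits, let $G^b(x',x)=\sum_iG_i^b(x_i',x_i)$. Then $G^1$ ignores its first argument and $G^{n+1}=0$.

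The quantity $BG_i^b$ is the function $U$ for two blocks minus the function $U$ for the first of them. By Lemma 1, $G_i^b$ is therefore 1-Lipschitz in each argument, and its slope in $x$ is nondecreasing in $x'$. Summing over venues gives, for any splits $u$ and $m$, the *exchange inequality*
$$G^b(u,u)+G^b(m,m)\ \ge\ G^b(m,u)+G^b(u,m).\tag{1}$$

**Lemma 3** *Let $G^1,\dots,G^{n+1}$ satisfy (1), with $G^1$ ignoring its first argument and $G^{n+1}=0$. Let $(m^b)$ and $(x^b)$, for $0\le b\le n+1$, be sequences with the following property: whenever $x^b\ne m^b$, we have $1\le b\le n$, $x^{b-1}=m^{b-1}$ and $x^{b+1}=m^{b+1}=m^b$. Define*
$$h^b(x)=G^b(m^{b-1},x)+G^{b+1}(x,m^b).$$
*Then for every $u$,*
$$\sum_{b=1}^n\big[G^b(x^{b-1},x^b)-G^b(u,u)\big]\le\sum_{b=1}^n\big[h^b(x^b)-h^b(u)\big].$$

**Proof:** Let $\Sigma=\sum_{b=1}^nG^b(m^{b-1},m^b)$. Each deviation $x^b\ne m^b$ changes two terms of this sum, and different deviations change different terms. Hence
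$$\sum_bG^b(x^{b-1},x^b)=\Sigma+\sum_b\big[h^b(x^b)-h^b(m^b)\big].$$
By (1) with $m=m^{b-1}$,
$$G^b(u,u)\ge G^b(m^{b-1},u)+\big[G^b(u,m^{b-1})-G^b(m^{b-1},m^{b-1})\big].$$
The bracket vanishes for $b=1$ and $b=n+1$. Summing over $b$ and shifting the bracket's index by one gives
$$\sum_bG^b(u,u)\ge\Sigma+\sum_b\big[h^b(u)-h^b(m^b)\big].$$
Subtracting proves the lemma. ∎

The bound contains no charge for the movement of $m^b$. This is why the $T^{2/3}$ barrier for switching costs does not apply.

### 4.3 Probing Under a Hard Volume Constraint

Fix a distribution $p$ on $\mathcal Y$ with mean $m$ and marginals $p_i$. Let $Y\sim p$ and $D=Y-m$. For a sign $\sigma$ and $d>0$, define
$$D_i^\sigma=\max\{\sigma D_i,0\},\qquad M_i^\sigma(d)=\mathrm E[D_i^\sigma;\,D_i^\sigma\ge d],\qquad q_i^\sigma(d)=\min\{1,M_i^\sigma(d)/d\}.$$
Here $\mathrm E[X;\mathcal E]$ means $\mathrm E[X\,\mathrm I[\mathcal E]]$. Note that $\Pr(D_i^\sigma\ge d)\le q_i^\sigma(d)$. Put $\mu_i=\mathrm ED_i^+=\mathrm ED_i^-$, which is at most $m_i$.

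A *probe* is a random vector $Z$ in which each nonzero coordinate carries a *reach* $d_i$ with $|Z_i|\le d_i\le8|Z_i|$. The *weight* of that coordinate is $\omega_i=1/q_i^\sigma(d_i)$, where $\sigma$ is the sign of $Z_i$. We set $\omega_i=0$ when $Z_i=0$. Let $\mathcal D=\{2^{-1},\dots,2^{-J}\}$.

**Lemma 4** *There is a probe with the following properties.*

*(a) $\sum_iZ_i=0$ and $\mathrm EZ=0$, and $d_i\le m_i/2$ whenever $Z_i<0$. In particular, $m+Z$ is a split.*

*(b) $\mathrm E\,\omega_i\le2$ for each $i$, and $\mathrm E\sum_i\omega_i|Z_i|\le1$.*

*(c) If $d\in\mathcal D$, $d\le m_i/2$ and $q_i^\sigma(d)>0$, then $\mathrm E[\omega_i;\,Z_i=\sigma d/8,\ d_i=d]\ge1/(12J)$.*

**Proof:** Fix $\sigma$ and $d\in\mathcal D$. We first partition the venues into three groups, possibly empty. Each group $I$ comes with an event $\mathcal E$ and a vector $w$ that vanishes on $I$, equals $\mathrm E[D_j^{-\sigma};\mathcal E]$ at each $j\notin I$, and satisfies
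$$2\|w\|_1\ge\max\Big\{d\Pr(\mathcal E),\ \sum_{i\in I}M_i^\sigma(d)\Big\}.\tag{2}$$

Let $\bar D=\sum_iD_i^+=\sum_iD_i^-$. The numbers $\mathrm E[D_j^{-\sigma};\bar D\ge d]$ sum to $\mathrm E[\bar D;\bar D\ge d]$, which is at least both $d\Pr(\bar D\ge d)$ and $\sum_iM_i^\sigma(d)$. Let $i^*$ be the first index at which their partial sums reach half of the total. The groups $\{i<i^*\}$ and $\{i>i^*\}$ each hold at most half, so they satisfy (2) with $\mathcal E=\{\bar D\ge d\}$. For the group $\{i^*\}$, take $\mathcal E=\{D_{i^*}^\sigma\ge d\}$. On this event $D_{i^*}^{-\sigma}=0$, so $\|w\|_1=\mathrm E[\bar D;\mathcal E]\ge M_{i^*}^\sigma(d)\ge d\Pr(\mathcal E)$.

Each of the $6J$ triples $(\sigma,d,I)$ defines a random *move*. If $w=0$, then $q_i^\sigma(d)=0$ on $I$ and the move is zero. Otherwise, use systematic sampling to draw a subset $A$ of $\{i\in I:d\le m_i/2\}$ that contains each such $i$ with probability $q_i^\sigma(d)$. Put $\tau=d|A|/(8\|w\|_1)$ and set
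$$Z_i=\sigma d/8,\ \ d_i=d\quad(i\in A),\qquad\qquad Z_j=-\sigma\tau w_j,\ \ d_j=\tau w_j\quad(j\notin I).$$
All other coordinates are zero, so $\sum_iZ_i=0$. Since $|A|\le1+\sum_{i\in I}q_i^\sigma(d)$, inequality (2) gives
$$\tau\le\frac1{2\Pr(\mathcal E)},\qquad\mathrm E\,\tau\le\frac14.$$

Consider $j\notin I$ with $Z_j\ne0$. We have $d_j\le w_j/(2\Pr(\mathcal E))$. If $Z_j<0$ this is at most $m_j/2$, because $D_j^-\le m_j$. Moreover $M_j^{-\sigma}(d_j)\ge w_j-d_j\Pr(\mathcal E)\ge w_j/2$, so $\omega_j\le1+2\tau$. Thus $\mathrm E\,\omega_j\le3/2$ off $I$, while $\mathrm E\,\omega_i\le1$ on $I$.

The venues in $I$ contribute at most $\sum_im_i/16=1/16$ to $\mathrm E\sum_i\omega_i|Z_i|$. The others have total displacement $d|A|/8\le1/16$, so they contribute at most $3/32$. Each move therefore satisfies (b). It also satisfies $|\mathrm EZ_i|\le\mu_i/4$ for every $i$.

Let $\zeta$ be the average of the means of the $6J$ moves. With probability $1/2$ the probe is a uniformly chosen move. Otherwise it is $Z=-\zeta$, with $d_i=|\zeta_i|$. In the latter case $d_i\le\mu_i/4\le m_i/4$ and $M_i^\pm(d_i)\ge\mu_i-d_i\ge d_i$, so all nonzero weights equal 1. This proves (a) and (b). For (c), the move $(\sigma,d,I)$ with $i\in I$ is chosen with probability $1/(12J)$. It selects $i$ with probability $q_i^\sigma(d)$ and gives it weight $1/q_i^\sigma(d)$. ∎

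### 4.4 Exploitation and Exploration Lemmas

To estimate the loss of giving venue $i$ a fraction $y$, we extrapolate from probes that point toward $y$, do not pass it, and are not too short. Below, $y$ ranges over the support of $p_i$. If $|y-m_i|\ge1/N$, put $e_i(y)=\min\{|y-m_i|,m_i/2\}$ and define
$$\mathcal W_i(y)=\big\{\,Z_i(y-m_i)>0,\ \ d_i\le|y-m_i|,\ \ |Z_i|\ge e_i(y)/16\,\big\},\qquad\nu_i(y)=\mathrm E[\omega_i;\mathcal W_i(y)].$$
Since $e_i(y)\ge1/N$, some $d\in\mathcal D$ lies in $(e_i(y)/2,\,e_i(y)]$. Lemma 4(c) then gives $\nu_i(y)\ge1/(12J)$. Let
$$X_i(y)=\frac{\omega_i\,\mathrm I[\mathcal W_i(y)]}{\nu_i(y)}\cdot\frac{|y-m_i|}{|Z_i|},\qquad\beta_i(y)=\mathrm E\,X_i(y).$$
If $|y-m_i|<1/N$, set $X_i(y)=\beta_i(y)=0$. In all other cases $\beta_i(y)\le16|y-m_i|/e_i(y)$, so
$$\beta_i(y)\le\min\{16N,\ 32(m_i+y)/m_i\}.\tag{3}$$

**Lemma 5 (Exploitation Lemma)** *Let $f$ be convex on $[0,1]$, with slopes in $[0,1]$ and $f(m_i)=0$. Define the surrogate $\tilde f(y)=\mathrm E[X_i(y)f(m_i+Z_i)]$. For every $u$ in the support of $p_i$,*
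$$\tfrac1{16}\,\mathrm Ef(m_i+Z_i)-f(u)\ \le\ \sum_yp_i(y)\tilde f(y)-\tilde f(u)+\frac3N.$$

**Proof:** We drop the index $i$. On $\mathcal W(u)$ the point $m+Z$ lies between $m$ and $u$, so convexity gives $f(m+Z)/|Z|\le f(u)/|u-m|$. Hence $\tilde f(u)\le f(u)+1/N$, where the last term covers the case $|u-m|<1/N$.

Let $g\in[0,1]$ be a subgradient of $f$ at $m$, and put $\psi(z)=(f(m+z)-gz)/|z|$, with $\psi(0)=0$. Then $\psi\in[0,1]$, and $\psi$ is nondecreasing in $|z|$ on each side of zero. For $|y-m|\ge1/N$ we have $\tilde f(y)=g(y-m)+|y-m|\,\bar\psi(y)$, where $\bar\psi(y)$ is the $\omega$-weighted average of $\psi(Z)$ over $\mathcal W(y)$.

Let $\mathcal W'(y)$ be the event defined by only the first two conditions of $\mathcal W(y)$. Its additional outcomes have smaller $|Z|$ than any outcome in $\mathcal W(y)$, so $\psi(Z)\le\bar\psi(y)$ on them. Since $\mathrm E\,\omega\le2$, we get $\mathrm E[\omega\psi(Z);\mathcal W'(y)]\le2\bar\psi(y)$. Consequently, for every $y$,
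$$\tilde f(y)\ge g(y-m)+\tfrac12|y-m|\,\mathrm E[\omega\psi(Z);\mathcal W'(y)]-2/N,$$
where the last term again covers $|y-m|<1/N$.

Now average over $y$. The linear term vanishes. For an outcome of the probe with sign $\sigma$ and reach $d$,
$$\omega\sum_yp(y)\,|y-m|\,\mathrm I[\mathcal W'(y)]=\omega M^\sigma(d)\ge d\ge|Z|.$$
Thus $\sum_yp(y)\tilde f(y)\ge\frac12\mathrm E[|Z|\psi(Z)]-2/N$. Since $\mathrm EZ=0$, we have $\mathrm E[|Z|\psi(Z)]=\mathrm Ef(m+Z)\ge0$, and the lemma follows. ∎

For an active block $b$, let $O_i$ be the number of shares unfilled at venue $i$ in blocks $b$ and $b+1$, divided by $B$. The algorithm's estimate is
$$c_i(y)=\begin{cases}2X_i(y)\,O_i&\text{in a test},\\ -2\beta_i(y)\min\{O_i,\ 4m_i+\Lambda/B\}&\text{in a control}.\end{cases}\tag{4}$$
The controls cancel the unknown loss at $m$. We measure the size of an estimate by
$$\|c\|_p^2=\sum_{i,y}\frac{p_i(y)\,c_i(y)^2}{m_i+y}.$$

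**Lemma 6 (Exploration Lemma)** *The ratio $c_i(y)/(m_i-y)$ is the same for all $y\le m_i/2$, and $\eta\,c_i(y)\ge-(m_i+y)/6$ for all $y$. Take $Z=0$ in a control and put $o_i=2m_i+|Z_i|$. If the conditional mean of $O_i^2$, given the block's type and the probe, is at most $o_i^2+o_i/B$, then $\mathrm E\|c\|_p^2=O(J^2\kappa)$.*

**Proof:** We again drop $i$. For $y\le m/2$, Lemma 4(a) shows that $\mathcal W(y)=\{Z\le-m/32\}$. This event does not depend on $y$, which gives the first claim. Estimates are nonnegative in a test. In a control, (3) gives
$$\frac{\eta\,|c(y)|}{m+y}\le64\,\eta\Big(4+\frac\Lambda{B\gamma}\Big)\le\frac{320}{2000}<\frac16.$$

By (3), a venue contributes $O(\mathrm E[O^2]/m)=O(m+1/B)$ to $\mathrm E\|c\|_p^2$ in a control. These contributions sum to $O(\kappa)$.

For a test, fix an outcome $Z\ne0$ with sign $\sigma$ and reach $d$. We claim that
$$\sum_yp(y)\,\mathrm I[\mathcal W(y)]\,\frac{(y-m)^2}{m+y}=O\Big(\frac{Z^2}{\omega\,(m+|Z|)}\Big).\tag{5}$$
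If $|Z|<m/32$, then $\mathcal W(y)$ forces $|y-m|\le16|Z|$. The sum is then at most $256Z^2\Pr(D^\sigma\ge d)/m\le256Z^2/(\omega m)$. If $|Z|\ge m/32$, use $|y-m|\le m+y$ to bound the sum by $M^\sigma(d)$. Since $M^\sigma(d)\le m$, we have $M^\sigma(d)\le\max\{d,m\}/\omega\le32|Z|/\omega$. Both cases give (5).

The conditional mean of $O^2$ is at most $4(m+|Z|)(m+|Z|+1/B)$. By (5) and $\nu\ge1/(12J)$, the venue contributes $O(J^2)\,\mathrm E[\omega(m+|Z|+1/B)]$. By Lemma 4(b), these contributions sum to $O(J^2\kappa)$. ∎

### 4.5 Reestimation

Represent a distribution $p$ on $\mathcal Y$ by a vector $\theta(p)$ with two families of coordinates, indexed by venues and by $y,z\in\{1/N,\dots,1\}$:
$$\theta_{i,y}=y\,p_i(y),\qquad\theta'_{i,z}=\Pr(Y_i<z)/N.$$
The first family weights each venue by its scale. The second controls fractions far below the mean, which the first family weights too lightly.

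These vectors form a polytope $\Theta$. We discard the coordinates that vanish on all of $\Theta$. Let $\Psi(\theta)=\sum_e\theta_e\ln\theta_e$, summed over both families. Its Bregman divergence is $\mathrm{KL}(\theta\|\bar\theta)=\sum_e[\theta_e\ln(\theta_e/\bar\theta_e)-\theta_e+\bar\theta_e]$. The initial $p$ minimizes $\Psi(\theta(p))$.

We express an estimate $c$ as a linear function on $\Theta$. By Lemma 6, $c_i(y)=g_i(m_i-y)$ for $y\le m_i/2$ and some $g_i$; take $g_i=0$ if there is no such $y$. Let $a_i$ be the least multiple of $1/N$ exceeding $m_i/2$, so that $m_i/2<a_i\le m_i$. Define a vector $\bar c$ by
$$\bar c_{i,y}=\begin{cases}c_i(y)/y&y\ge a_i,\\ g_i(m_i/a_i-1)&y<a_i,\end{cases}\qquad\bar c\,'_{i,z}=\frac{g_im_i}{a_i}\,\mathrm I[z\le a_i].$$
Since $\sum_{z\le a_i}\mathrm I[y<z]/N=(a_i-y)^+$, every distribution $p'$ on $\mathcal Y$ satisfies $\langle\bar c,\theta(p')\rangle=\sum_{i,y}p_i'(y)c_i(y)$. The update replaces $p$ by a distribution whose vector is
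$$\operatorname*{argmin}_{\theta\in\Theta}\ \eta\langle\bar c,\theta\rangle+\mathrm{KL}(\theta\,\|\,\theta(p)).\tag{6}$$
All these minimizers have positive coordinates, because $x\ln x$ has slope $-\infty$ at zero. So the support of $p_i$ always contains $u_i$ for every $u\in\mathcal Y$.

**Lemma 7** *Suppose that for $k=1,2,\dots$ the estimate $c^k$ is formed from $p^k$ and used to update it to $p^{k+1}$. For every $u\in\mathcal Y$,*
$$\sum_k\sum_i\Big[\sum_yp_i^k(y)c_i^k(y)-c_i^k(u_i)\Big]\le\frac{1+\ln(KN)}\eta+24\eta\sum_k\|c^k\|_{p^k}^2.$$

**Proof:** We first bound the range of $\Psi$. The first family is a probability vector, so its contribution lies in $[-\ln(KN),0]$. Writing $\pi_{i,z}=\Pr(Y_i<z)$, the second family contributes $N^{-1}\sum\pi_{i,z}\ln\pi_{i,z}-(K-1)\ln N$. The first term here lies in $[-1,0]$, because $\pi\ln\pi\ge\pi-1$ and $N^{-1}\sum(1-\pi_{i,z})=\sum_i\mathrm EY_i=1$. Hence the range of $\Psi$ is at most $1+\ln(KN)$.

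Next we compare $\bar c$ with $c$. For $y\ge a_i$ we have $1/y\le3/(m_i+y)$. For $y<a_i$ we have $|g_i|\le3|c_i(y)|/(m_i+y)$ and $g_i^2m_i\le6c_i(y)^2/(m_i+y)$. The coefficients involving $g_i$ lie between $0$ and $2g_i$, and their coordinates have total mass $a_i\Pr(Y_i<a_i)$. With Lemma 6, these facts give
$$\eta\,\bar c_e\ge-1\ \text{ for all }e,\qquad\sum_e\theta_e\bar c_e^{\,2}\le24\|c\|_p^2.$$

The rest is the usual analysis of mirror descent. Let $\theta^k=\theta(p^k)$, and let $\theta^*$ represent the point mass at $u$. First-order optimality in (6) gives
$$\eta\langle\bar c^k,\theta^{k+1}-\theta^*\rangle\le\mathrm{KL}(\theta^*\|\theta^k)-\mathrm{KL}(\theta^*\|\theta^{k+1})-\mathrm{KL}(\theta^{k+1}\|\theta^k).$$
Maximizing over all nonnegative vectors in place of $\theta^{k+1}$ gives
$$\eta\langle\bar c^k,\theta^k-\theta^{k+1}\rangle-\mathrm{KL}(\theta^{k+1}\|\theta^k)\le\sum_e\theta_e^k\big(\exp(-\eta\bar c_e^k)-1+\eta\bar c_e^k\big)\le\eta^2\sum_e\theta_e^k(\bar c_e^k)^2.$$
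Add the two inequalities, sum over $k$, and use $\mathrm{KL}(\theta^*\|\theta^1)\le\Psi(\theta^*)-\Psi(\theta^1)$. ∎

### 4.6 Putting It All Together

**Theorem 2 (Main Theorem)** *In every environment satisfying (A1) and (A2), Algorithm 1 has policy regret*
$$O\Big(\big(V\sqrt{HT}+\sqrt{KVT}\big)\ln^2(KST)\Big).$$

**Proof:** Let $p^b$ be the distribution in force during block $b$. Set $p^0=p^1$, $x^0=m^0=m^1$ and $x^{n+1}=m^{n+1}=m^n$. For the analysis, we form an estimate after every active block, including the last. The schedule has three properties.

(i) Active blocks are at least three apart. If $b$ is active, then $p^b=p^{b+1}=p^{b+2}$. So Lemma 3 applies, and each estimate updates the distribution from which it was formed, as Lemma 7 requires.

(ii) The pair $(p^{b-1},p^b)$ depends only on active blocks up to $b-3$ and their successors, and such a successor is inactive whatever the later coins are. The pair is therefore independent of $(\xi_{b-2},\xi_{b-1},\xi_b)$. Given the pair, block $b$ is active with probability $1/8$ and is a test with probability $1/16$.

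(iii) Condition on the history through block $b-2$ and on all the learner's coins except those used for later roundings. This fixes $x^{b-1}$ and $x^b$, and also $x^{b+1}$ if $b$ is active. The roundings and market draws from block $b-1$ onward remain fresh.

Fix $u\in\mathcal Y$. By (iii) and Lemma 2, the learner's expected number of unfilled shares in block $b$, divided by $B$, is within $K/N^2$ of $\mathrm E\,G^b(x^{b-1},x^b)$. The same holds for the split $u$ and $G^b(u,u)$. Since $nK\le N$, Lemma 3 gives
$$\frac{\mathrm{Val}(u)-\mathrm{Alg}}B\le\mathrm E\sum_b\big[h^b(x^b)-h^b(u)\big]+O(1).$$

Suppose venue $i$ enters block $b-1$ with no leftover and receives the fractions $m_i^{b-1},x,m_i^b$ in blocks $b-1,b,b+1$. Let $F_i^b(x)$ be the expected number of unfilled shares in the last two of these blocks, divided by $B$. By Lemma 1, $F_i^b$ is convex with slopes in $[0,1]$. By Lemma 2, $\sum_iF_i^b(x_i)$ is within $K/N^2$ of $h^b(x)$. Put $f_i^b=F_i^b-F_i^b(m_i^b)$. Property (ii) and Lemma 5 now give
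$$\frac{\mathrm{Val}(u)-\mathrm{Alg}}B\le\mathrm E\sum_{b,i}\Big[\sum_yp_i^b(y)\tilde f_i^b(y)-\tilde f_i^b(u_i)\Big]+O(1).\tag{7}$$

We next show that (4) estimates $\tilde f_i^b$. Condition on $(p^{b-1},p^b)$, on $b$ being active, on its type, and on the probe. By (iii) and Lemma 2, the mean of $O_i$ is within $2/N^2$ of $F_i^b(m_i^b+Z_i)$.

Let $Q\ge BO_i$ be the number of shares sent to venue $i$ in blocks $b$ and $b+1$. It is a sum of independent Bernoulli variables, some of them constant, with $\mathrm EQ\le B(2m_i^b+|Z_i|)$. Hence $\mathrm EQ^2\le(\mathrm EQ)^2+\mathrm EQ$, which verifies the hypothesis of Lemma 6. Also $\mathrm E\,e^Q\le e^{2\mathrm EQ}$, so in a control
$$\mathrm E\,(Q-4Bm_i^b-\Lambda)^+\le\mathrm E\,e^{Q-2\mathrm EQ-\Lambda}\le e^{-\Lambda}\le1/N^2.$$
The truncation in (4) thus changes the mean of $O_i$ by at most $1/N^2$. Averaging over the type and the probe, and using (3), the mean of $c_i(y)$ is within $5\beta_i(y)/N^2\le80/N$ of $\tilde f_i^b(y)$.

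By (ii), the right side of (7) is therefore at most $O(1)$ plus eight times the expectation of the left side of Lemma 7. Lemmas 6 and 7, with $J\le\Lambda$ and $\ln(KN)\le\Lambda$, bound it by
$$O\big(\Lambda/\eta+\eta\,n\Lambda^2\kappa\big)=O\big(\Lambda^{3/2}\sqrt{\kappa n}\big).$$

Every split is within $\ell_1$ distance $O(K\gamma)$ of $\mathcal Y$. By Lemma 1, restricting the benchmark to $\mathcal Y$ costs $O(BnK\gamma)$, and $nK\gamma\le3+\sqrt{\Lambda\kappa n}$. The policy regret is thus $O(B\Lambda^{3/2}\sqrt{\kappa n})$. This bound also holds for every learner when $K\gamma\ge1$, since then $VT\le BnK\gamma$. If $T\ge L$, then $Bn\le2VT$ and so $B^2\kappa n\le2V^2H\Lambda T+2KVT$, which proves the theorem. If $T<L$, every learner has regret at most $VT\le V\sqrt{H\Lambda T}$. ∎

We close this section with a remark on computation. The splits in $\mathcal Y$ are paths in a layered graph with $O(KN^2)$ edges, whose nodes record partial sums. So (6) is a convex program of polynomial size over unit flows, which we treat as solved exactly. Decomposing the flow into paths gives a distribution $p$ of polynomial support, and every expectation needed for the probe and the estimate can then be computed directly.

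## 5 Lower Bounds

We now show that the rate in Theorem 2 is optimal, and that it cannot be attained against the natural volume-dependent benchmark. Each proof uses a random environment. For every learner, some fixed environment is at least as hard as the average.

### 5.1 The Rate is Optimal

**Theorem 3** *Let $K\ge2$, $V\ge3$, $S\ge HV$ and $T\ge\max\{H,K/V\}$. Every learner has policy regret $\Omega(V\sqrt{HT}+\sqrt{KVT})$ in some environment with constant volume $V$ that satisfies (A1) and (A2).*

**Proof:** We prove the two terms separately. For the first, suppose $H\ge6$, let $h=\lfloor H/6\rfloor$, and use $k=\lfloor T/(6h)\rfloor$ epochs of $6h$ steps. At the start of each epoch, venues 1 and 2 are reset to $hV$ shares. They keep their leftovers, except that one of them, chosen by a fair coin, is emptied after $h$ steps. All other books are empty.

The learner cannot detect the coin during the first $h$ steps, so it executes at most $3hV/2$ shares per epoch in expectation. The splits $(1/3,2/3)$ and $(2/3,1/3)$ send each venue at least $\lfloor V/3\rfloor\ge V/5$ shares per step, so they exhaust the surviving book. The better of the two has value
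$$\tfrac32hVk+\tfrac16hV\,|\epsilon_1+\dots+\epsilon_k|,$$
where the $\epsilon_j=\pm1$ are the coins. The expected regret is $\Omega(hV\sqrt k)=\Omega(V\sqrt{HT})$. If $H<6$, place $V$ shares in a random one of the two venues at each step, with no carry-over. The same calculation gives $\Omega(V\sqrt T)$.

The second term follows from a standard bandit argument, and we may assume $K\ge128V$. Put $n_0=16VT/K\le T/8$ and $\alpha=(128n_0)^{-1/2}$. Make each venue *good* independently with probability $V/K$. The books are independent Bernoulli variables, with mean $1/2+\alpha$ at good venues and $1/2$ at the others.

The number of good venues has mean $V$ and variance at most $V$, so its minimum with $V$ has mean at least $V/2$. Hence $\mathrm E\,\mathrm{Opt}\ge VT/2+\alpha VT/2$.

Let $N_i$ count the steps on which venue $i$ receives an order. The event $N_i>n_0$ depends on venue $i$ only through its first $\lfloor n_0\rfloor$ observations. By Pinsker's inequality, making the venue good raises the probability of this event by at most $\alpha\sqrt{2n_0}=1/8$. Markov's inequality then gives
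$$\mathrm E[N_i\mid i\text{ good}]\le n_0+T/8+(T/n_0)\,\mathrm E[N_i\mid i\text{ not good}].$$
Since $\sum_i\mathrm E[N_i\mid i\text{ not good}]\le2VT$, we get $\mathrm E\sum_{i\text{ good}}N_i\le3VT/8$. Thus $\mathrm E\,\mathrm{Alg}\le VT/2+3\alpha VT/8$, and the expected regret is at least $\alpha VT/8=\Omega(\sqrt{KVT})$. ∎

### 5.2 Volume-Dependent Benchmarks are Harder

Agarwal et al. (2010) compete with *list rules*, which send the $j$th share of each volume to the $j$th venue on a fixed list. Under i.i.d. liquidity, the optimal greedy policy of Ganchev et al. (2009) is such a rule. One list rule may send a venue more than another does at one step and less at the next, which destroys inequality (1). This difficulty is inherent.

We use the following result of Dekel et al. (2014a). In the adversarial two-armed bandit problem with rewards in $[0,1]$, every algorithm has a reward sequence on which its expected regret plus its expected number of switches is $\Omega(T^{2/3}/\ln T)$.

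**Theorem 4** *For $K=H=S=2$ and $V=3$, every learner has policy regret $\Omega(T^{2/3}/\ln T)$ against the best list rule in some environment satisfying (A1) and (A2).*

**Proof:** Let the volume be 1 at odd times and 3 at even times. At even times, both books receive one *base* share. Assign the pair of steps $(t,t+1)$ to venue 1 if $t$ is odd and to venue 2 if $t$ is even. At each step, one venue is starting a pair and the other is finishing one.

The lists $\mathsf A=(1,2,2)$ and $\mathsf B=(2,1,1)$ both execute every base share and have one *extra* share at each step. Rule $\mathsf A$ sends it to the starting venue, and rule $\mathsf B$ to the finishing venue.

Given bandit rewards $g_t(\mathsf A),g_t(\mathsf B)\in[0,1]$, give each pair one of three types, independently and uniformly:

- *Linked.* One share arrives at the first step, and at most one leftover share is carried to the second. (For the pair $(0,1)$, the share arrives at time 1.)
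- *Empty.* Nothing arrives beyond the base share.
- *Signal.* A share is present with probability $g_t(\mathsf A)/5$ at the first step, and independently with probability $g_{t+1}(\mathsf B)/5$ at the second.

Nothing else is carried over, so (A1) and (A2) hold. Sending all three shares to one venue executes one share fewer than sending it two, reveals nothing more, and leads to the same future. We may thus assume that the learner follows a rule $X_t\in\{\mathsf A,\mathsf B\}$ at each step.

Unless $(X_{t-1},X_t)=(\mathsf A,\mathsf B)$, the extra share goes to a pair about which nothing has been observed. It is then filled with probability $1/3+g_t(X_t)/15$. In the excepted case any linked share is already gone. The fill probability is then at most $1/5$, which is smaller by at least $2/15$.

A bandit player can simulate the learner by drawing the types itself, since the fill at time $t$ requires only $g_t(X_t)$. Every second switch goes from $\mathsf A$ to $\mathsf B$. The learner's expected regret against the better rule is therefore at least $1/15$ of the player's expected regret plus switches, less a constant. ∎

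## 6 Application: Bandits with Carry-Over

Lemma 3 applies beyond order books. Let $\mathcal X\subset\mathbb R^d$ be a convex body. Suppose a learner chooses $x_t\in\mathcal X$, and then suffers and observes only
$$\phi_t\Big(\sum_{j=0}^{\min\{H,t-1\}}w_{t,j}\,x_{t-j}\Big).$$
The functions $\phi_t:\mathcal X\to[0,1]$ are convex, and the weights are nonnegative and sum to one. Both are unknown and fixed in advance. Policy regret is measured against $\min_u\sum_t\phi_t(u)$. Advertising with lagged effects is a typical example.

**Theorem 5** *Suppose an algorithm for memoryless bandit convex optimization on $\mathcal X$ has expected regret at most $R(n)$ over $n$ steps, against adaptively chosen losses in $[0,1]$. Then policy regret $16H\,R(\lceil T/H\rceil)$ is attainable with carry-over.*

**Proof:** Use the schedule of Algorithm 1 with blocks of length $H$. Let $m^b$ be the mean of the memoryless algorithm's next point $X$, given its past points and feedback. Play $X$ in active blocks and $m^b$ in the others.

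The loss in block $b$ has the form $G^b(x',x)=\sum_t\phi_t(\alpha_tx'+(1-\alpha_t)x)$ with $\alpha_t\in[0,1]$, and so satisfies (1) by convexity. The function $h^b$ is convex, takes values in $[0,2H]$, and is determined before $X$ is drawn. When $b$ is active, $h^b(X)$ is the observed loss over blocks $b$ and $b+1$, and we report $h^b(X)/(2H)$ to the algorithm.

Jensen's inequality gives $h^b(m^b)\le\mathrm E_Xh^b(X)$. By Lemma 3, the policy regret against $u$ is at most $\mathrm E\sum_b[\mathrm E_Xh^b(X)-h^b(u)]$. By property (ii) of the schedule, this is eight times the expected sum over active blocks. Padding with zero losses, that sum is at most $2H\,R(\lceil T/H\rceil)$. ∎

The algorithm of Bubeck et al. (2021) has $R(n)=O(d^{9.5}\sqrt n\ln^{7.5}n)$. Theorem 5 therefore gives policy regret $\mathrm{poly}(d,\ln T)\sqrt{HT}$, with no assumption of smoothness or strong convexity.

Two questions about dark pools remain open. We have not determined the rate without the concavity in (A1), which excludes, for example, a competitor who removes a fixed number of shares at each step. Nor do our results compete with benchmarks that react to their own recent fills.
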